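# G-estimation of Optimal Regimes for Probabilities and Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the mean outcome, g-estimation finds an optimal dynamic treatment regime from a model for treatment contrasts alone. Linn, Laber and Stefanski asked whether structural nested distribution models can do the same for exceedance probabilities and quantiles. We show that they can, for any number of stages and treatments. We introduce a structural nested model whose contrasts determine the optimal regime at every threshold. The same contrasts transform the observed outcome into one variable whose quantiles are the optimal quantiles. They are variation independent of the rest of the law, and they can be estimated by a backward sequence of quantile regressions that is doubly robust at each stage. Suppose the contrasts are linear in patient features, with coefficients that are unspecified functions of the outcome level. Then these functions are estimated at rate $n^{-1/2}$, and under a standard margin condition the quantile regret has the minimax order $1/n$. Knowing only that the optimal rules are linear cannot give better than $n^{-2/3}$. For randomized trials we also obtain confidence bands for the whole curve of optimal quantiles. They are valid at every sample size and have root-$n$ width, even at nonregular laws.

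## 1. Introduction

A dynamic treatment regime assigns treatment at each of several stages according to the patient's history. Regimes are usually compared by their mean outcome. When the clinical goal is remission, or protection of the patients who fare worst, an exceedance probability or a quantile is more relevant. Two kinds of estimator are available for these criteria.

Regression-based estimators model the outcome distribution. Linn et al. (2014) showed that a quantile-optimal regime maximizes the probability of exceeding a suitable threshold, and gave consistent estimators for two stages with binary treatments. Their method needs correct models for a main effect, a contrast, an error distribution and a bivariate conditional distribution.

Direct-search estimators maximize an estimate of the quantile over a class of regimes. The estimator of Wang et al. (2018) solves a nonconcave problem, and its coefficients converge at rate $n^{-1/3}$. Xia et al. (2025) use a sequence of convex classification problems and obtain regret rates approaching $n^{-1/3}$ with Gaussian kernels. Lei and Qu (2026) study a smoothed search with two stages, several treatments and risk constraints.

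For the mean there is a third approach. G-estimation of an optimal structural nested mean model (Murphy, 2003; Robins, 2004) models only the contrasts between treatments. It is doubly robust and attains parametric rates. Structural nested distribution models describe effects on the whole distribution (Robins, 2000; Vansteelandt and Joffe, 2014), but relative to a fixed reference treatment. In their discussion, Linn et al. (2014) left open whether such models lead to g-estimation of regimes that maximize probabilities and quantiles. To our knowledge the question has not been answered since.

We answer it affirmatively, using two observations. First, the lower envelope of the distribution functions of all regimes is again a distribution function. In general no regime produces it, but a transformation of the observed outcome does, and this transformation involves only contrasts (Theorem 2.2). Second, if contrasts are measured from the average of the treatment-specific quantile functions, the g-estimating equations separate across outcome levels and become quantile regressions (Lemma 2.5). In a randomized trial, all threshold- and quantile-optimal regimes are therefore estimated by median regressions, with no model for main effects, errors or covariate transitions. We prove finite-sample error and regret bounds, matching lower bounds, and the validity of simultaneous confidence bands (Theorems 2.6–2.9).

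Several ingredients have precedents. Quantile–quantile maps as treatment effects go back at least to Doksum (1974), and Givens et al. (2024, 2026) estimate a conditional version doubly robustly at a single stage. The average of quantile functions is the Wasserstein barycenter (Agueh and Carlier, 2011). Regression on centered treatment interactions is used by Tian et al. (2014), and Xiao et al. (2019) and Li et al. (2021) combine it with absolute or check losses to gain robustness. Our margin arguments follow Audibert and Tsybakov (2007). Our bands invert a conditionally pivotal statistic, as Chernozhukov et al. (2009) do in quantile regression. For the optimal mean, Luedtke and van der Laan (2016) and Whitehouse et al. (2025) give asymptotic intervals that allow nonregular laws.

## 2. Optimal Structural Nested Distribution Models

We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$. The covariates $X_t$ are Euclidean, each $A_t$ takes one of $K\ge2$ values, and larger $Y\in\mathbb R$ is better. Write $H_t=(X_1,A_1,\dots,X_t)$, $Z=(H_T,A_T)$ and $p_t(a\mid h)=\mathrm{pr}(A_t=a\mid H_t=h)$. Identities between conditional distributions are meant for almost all histories.

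We assume consistency, sequential ignorability and $p_t>0$. By the g-computation formula (Robins, 1986), the law $\mathrm{pr}^\pi$ under a regime $\pi=(\pi_1,\dots,\pi_T)$ has density
$$\prod_{t=1}^T \frac{1\{A_t=\pi_t(H_t)\}}{p_t(A_t\mid H_t)}\tag{1}$$
with respect to the observed law. Let $F^\pi(y)=\mathrm{pr}^\pi(Y\le y)$ and $q^\pi(\tau)=\inf\{y:F^\pi(y)\ge\tau\}$ for $0<\tau<1$.

Starting from $F_T(y\mid h,a)=\mathrm{pr}(Y\le y\mid H_T=h,A_T=a)$, define
$$G_t(y\mid h)=\min_aF_t(y\mid h,a),\qquad F_{t-1}(y\mid h,a)=E\{G_t(y\mid H_t)\mid H_{t-1}=h,A_{t-1}=a\}.$$
Put $G(y)=E\,G_1(y\mid H_1)$, $\Delta_t=F_t-G_t$ and $y_\tau=\inf\{y:G(y)\ge\tau\}$. The following lemma is the $T$-stage form of the characterization in Linn et al. (2014). All proofs are in Section 4.

**Lemma 2.1.** *For every $\pi$ and $y$,*
$$F^\pi(y)-G(y)=\sum_{t=1}^TE^\pi\Delta_t(y\mid H_t,A_t).\tag{2}$$
*Thus any regime $\pi^y$ with $\pi_t^y(h)\in\arg\min_aF_t(y\mid h,a)$ maximizes $\mathrm{pr}^\pi(Y>y)$, and the maximum is $1-G(y)$. Moreover, $y_\tau=\sup_\pi q^\pi(\tau)$. If every $F_T(\cdot\mid h,a)$ is continuous and strictly increasing, then $\pi^{y_\tau}$ attains this supremum.*

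The lemma shows why the construction for the mean does not carry over directly. The optimal last rule depends on $y_\tau$, which depends on all earlier stages. Hence "the outcome under optimal future treatment" cannot be built by backward recursion. One could posit a separate mean model for each indicator $1\{Y>y\}$, but these models would have to be compatible across $y$, and their contrasts involve main effects. We work instead with the envelopes $F_t$ themselves.

### 2.1 The model

Call measurable functions $c_t(h,a,v)$ *admissible contrasts* if $\sum_ac_t(h,a,v)=0$ and
$$b_t(h,a,v)=v+c_t(h,a,v)$$
is an increasing bijection of $\mathbb R$ in $v$. Inverses are always taken in the last argument. Set $U_{T+1}=Y$ and, for $t=T,\dots,1$,
$$V_t=b_t^{-1}(H_t,A_t,U_{t+1}),\qquad U_t=\max_a b_t(H_t,a,V_t).\tag{3}$$
The first step removes the contrast of the treatment received. The second adds the largest contrast available at the patient's own level $V_t$. The *optimal structural nested distribution model* states that
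$$V_t\ \text{is independent of}\ A_t\ \text{given}\ H_t,\qquad t=1,\dots,T.\tag{4}$$
This is a statement about the observed law. It does not assume rank preservation.

**Theorem 2.2 (Representation).**

*(A) Under (4), $U_1$ has distribution function $G$. In particular, its $\tau$th quantile is $\sup_\pi q^\pi(\tau)$ for every $\tau$. For every $y$, an optimal regime for threshold $y$ is*
$$\pi_t^y(h)\in\arg\min_a b_t^{-1}(h,a,y).\tag{5}$$

*(B) If every $F_T(\cdot\mid h,a)$ is continuous and strictly increasing, then (4) holds for exactly one sequence of admissible contrasts, up to null sets of histories.*

*(C) Fix any admissible contrasts. Draw $U$ from any distribution. For $t=1,\dots,T$, draw $X_t$ from any conditional law given $U$ and the past, and then draw $A_t$ from any positive $p_t(\cdot\mid H_t)$. Let $Y$ be the unique value for which (3) gives $U_1=U$. The resulting law satisfies (4), and every law satisfying (4) arises in this way.*

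By (B), the model is unrestricted until a form is chosen for the contrasts. By (C), any admissible forms chosen at different stages are compatible, and they leave the remaining components free. Part (C) parallels Robins's factorization for ordinary structural nested distribution models.

**Remark 2.3.** For treatments coded $\pm1$, write $c_t(h,a,v)=a\,c_t(h,v)$. Then
$$U_{t+1}=V_t+A_t\,c_t(H_t,V_t),\qquad U_t=V_t+|c_t(H_t,V_t)|,\qquad \pi^y_t(h)=\operatorname{sgn}c_t(h,y).$$
The last formula holds because $c_t(h,y)\ge0$ implies $b_t^{-1}(h,1,y)\le y\le b_t^{-1}(h,-1,y)$, with the reverse inequalities when $c_t(h,y)\le 0$. The second-stage model $Y=m(H_2)+A_2c(H_2)+\epsilon$ of Linn et al. (2014) is a case in which $c_2$ does not depend on $v$. There $V_2=m(H_2)+\epsilon$, and neither $m$ nor the law of $\epsilon$ needs to be estimated.

**Remark 2.4.** Contrasts against a fixed reference regime would not suffice. Let $Y=\epsilon+X_2\,1\{A_2=1\}$ with $\epsilon$ an independent standard normal variable. Let $X_2$ be a fair sign if $A_1=a^\circ$, and zero otherwise. Relative to the regime $(-1,-1)$, the second-stage effect is a shift by $X_2$ and the first-stage effect is null, whichever treatment $a^\circ$ is. Yet $a^\circ$ is the unique optimal first treatment at every threshold.

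### 2.2 G-estimation by quantile regression

Let $\mu_t(h,v)=\mathrm{pr}(V_t\le v\mid H_t=h)$, and let $\rho_\mu(z)=z(\mu-1\{z\le0\})$ be the check loss.

**Lemma 2.5.** *Assume (4). Fix $t,h,v$, a level $\mu\in[0,1]$ and a positive working propensity $\tilde p$. If either $\tilde p(\cdot)=p_t(\cdot\mid h)$ or $\mu=\mu_t(h,v)$, then the vector $\{c_t(h,a,v)\}_a$ minimizes*
$$E\left[\frac{\rho_\mu(U_{t+1}-v-u_{A_t})-\rho_\mu(U_{t+1}-v)}{\tilde p(A_t)}\ \Big|\ H_t=h\right]$$
*over vectors $u$ with $\sum_au_a=0$.*

For example, take one stage, equal randomization to $A=\pm1$, and $c(h,v)=\theta(v)^\top x(h)$. The optimal rule for threshold $\lambda$ is $\operatorname{sgn}\{\theta(\lambda)^\top x(h)\}$. By the lemma, $\theta(\lambda)$ is the coefficient in the median regression of $Y-\lambda$ on $A\,x(H)$, fitted with no intercept and no main effect.

In general, divide the stage-$t$ histories into cells $S$; often one cell is enough. Choose features $x_t(h,a)\in\mathbb R^k$ with $\sum_ax_t(h,a)=0$, and working models $\tilde p_t$ and $\tilde\mu_t$. Split the sample evenly into parts $\mathcal D_0,\dots,\mathcal D_T$. Let $\mathcal V=\{jn^{-1/2}:j=-n,\dots,n\}$ and $\hat U_{T+1}=Y$.

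**G-estimation algorithm.** Carry out G.1–G.3 for $t=T,\dots,1$, and then G.4.

**G.1** For each cell $S$ and each $v\in\mathcal V$, let $\hat\theta_{tS}(v)$ minimize
$$\sum_{i\in\mathcal D_t:\,H_{ti}\in S}\frac{\rho_{\tilde\mu_t(H_{ti},v)}\{\hat U_{t+1,i}-v-\theta^\top x_t(H_{ti},A_{ti})\}}{\tilde p_t(A_{ti}\mid H_{ti})}.$$

**G.2** For $h\in S$, take the function $v\mapsto v+\hat\theta_{tS}(v)^\top x_t(h,a)$ on $\mathcal V$. Moving outward from $0$, replace it by its running maximum for $v>0$ and its running minimum for $v<0$. Interpolate linearly, extend by constants, and add $n^{-1/2}v$. The result is an increasing bijection $\hat b_t(h,a,\cdot)$.

**G.3** Compute $\hat U_t$ from $\hat U_{t+1}$ by (3), with $\hat b_t$ in place of $b_t$.

**G.4** Define $\hat\pi^y$ by (5), with $\hat b_t$ in place of $b_t$. Let $\hat G$ be the empirical distribution function of $\hat U_1$ on $\mathcal D_0$, and let $\hat y_\tau$ be its $\tau$th quantile. Use $\hat\pi^\lambda$ for threshold $\lambda$, and $\hat\pi_{(\tau)}=\hat\pi^{\hat y_\tau}$ for the $\tau$th quantile.

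Each problem in G.1 is a linear program that is bounded below, so it has a solution. Any measurable choice of solution may be used. One backward pass serves all thresholds and quantiles, and propensities are never multiplied across stages.

### 2.3 Working models

**Linear model.** There is one cell, and $c_t(h,a,v)=\theta_t(v)^\top x_t(h,a)$. As in linear quantile regression, no parametric form is imposed on the curves $\theta_t(\cdot)$. With two treatments the optimal rules are linear, and their coefficients vary with the threshold.

**Hölder model.** The contrast depends on $h$ through a known summary in $[0,1]^d$, whose density lies between $1/L$ and $L$. As a function of this summary it has $\beta$-Hölder norm at most $L(1+|v|)$. We use $J=\lceil n^{1/(2\beta+d)}\rceil^d$ equal cubes as cells. The features are the monomials of degree less than $\beta$ in coordinates rescaled to the cube, multiplied by a basis of the zero-sum functions of $a$.

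**Nuisance functions.** In a randomized trial take $\tilde p_t=p_t$ and $\tilde\mu_t=1/2$, so that G.1 is median regression. In an observational study these functions may be fitted on separate data, on which we condition. Any fitted outcome model, such as that of Linn et al. (2014), supplies $\tilde\mu_t$ as the inverse of the average of the fitted quantile functions $F_t^{-1}(\cdot\mid h,a)$.

### 2.4 Theoretical results

Fix $L\ge1$ and a positive continuous function $f_0$. We use the following assumptions, for all $t,h,a$.

**A1.** Both $p_t$ and $\tilde p_t$ lie in $[1/L,1]$. The function $\tilde\mu_t(h,\cdot)$ is nondecreasing with values in $[0,1]$.

**A2.** The conditional density of $Y$ given $Z$ lies between $f_0(y)$ and $L$.

**A3.** The contrasts given by Theorem 2.2(B) satisfy $|c_t(h,a,0)|\le L$ and $b_t(h,a,v')-b_t(h,a,v)\ge(v'-v)/L$ for $v'>v$.

**A4.** There are at most $J$ cells at each stage, each of probability at least $1/(LJ)$. Also $\|x_t\|\le L$ and $E\{\sum_ax_t(H_t,a)x_t(H_t,a)^\top\mid H_t\in S\}\succeq I/L$. For some $\omega\ge0$ and some curves $\theta_{tS}$,
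$$|c_t(h,a,v)-\theta_{tS}(v)^\top x_t(h,a)|\le\omega(1+|v|),\qquad h\in S.$$

**A5** (margin at $y$). For some $\alpha\ge0$, $\ \mathrm{pr}\{0<\Delta_t(y\mid H_t,a)\le s\}\le Ls^\alpha$ for all $s>0$.

No moments of $Y$ are required. Main effects, propensities and transition laws need not be continuous in the history. Assumption A5 always holds with $\alpha=0$, and it permits exact ties between treatments. The usual case $\alpha=1$ holds when the positive gaps $\Delta_t$ have bounded densities.

Define
$$\zeta=\max_{t,S}\sup_vE\Big\{|\tilde\mu_t-\mu_t|(H_t,v)\sum_a|\tilde p_t-p_t|(a\mid H_t)\ \Big|\ H_t\in S\Big\},\qquad r_n=(J/n)^{1/2}+\omega+\zeta .$$
Thus $\zeta=0$ if at each stage one of the two nuisance models is correct, and the correct one may differ between stages. In the linear model, $L_2$ errors of order $n^{-1/4}$ in both, uniformly in $v$, give $r_n=O(n^{-1/2})$.

Below, $D>0$ and $q\ge2$ are arbitrary, and $\|\cdot\|_q$ is the $L_q$ norm over the sample. The constant $C$ depends only on $T,K,k,L,f_0,D,q$ and $\alpha$.

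**Theorem 2.6 (Estimation).** *Assume A1–A4. For every $t$ and $S$, each of the following has $L_q$ norm at most $Cr_n$:*
$$1\wedge\max_{v\in\mathcal V,\,|v|\le D}\|\hat\theta_{tS}(v)-\theta_{tS}(v)\|,\qquad 1\wedge\sup_{h\in S,\,a,\,|v|\le D}|\hat b_t-b_t|(h,a,v),\qquad\sup_{|y|\le D}|\hat G(y)-G(y)|.$$

**Theorem 2.7 (Regret).** *Assume A1–A4. If $|\lambda|\le D$ and A5 holds at $\lambda$, then*
$$E\Big\{\max_\pi\mathrm{pr}^\pi(Y>\lambda)-\mathrm{pr}^{\hat\pi^\lambda}(Y>\lambda)\Big\}\le Cr_n^{1+\alpha}.$$
*If $|y_\tau|\le D$ and A5 holds at $y_\tau$, then*
$$E\Big\{\max_\pi q^\pi(\tau)-q^{\hat\pi_{(\tau)}}(\tau)\Big\}\le Cr_n^{1+\alpha}.$$
*When $J=1$, the same bounds hold with the supremum over all such $\lambda$, or all such $\tau$, inside the expectation.*

The maxima are over all regimes. In a randomized trial the linear model has $r_n=n^{-1/2}$. In the Hölder model, Taylor's theorem gives A4, for a larger $L$, with $\omega=O(J^{-\beta/d})$. Hence $r_n=O\{n^{-\beta/(2\beta+d)}\}$ in a trial. This rate depends only on the smoothness of the contrasts, although the differences between the $F_t(y\mid h,a)$ may be nowhere continuous in $h$.

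**Theorem 2.8 (Lower bounds).** *Fix $T,K,\lambda,\tau$ and $\alpha\ge0$. Let $L$ and $D$ be large enough and $f_0$ small enough, and let treatments be randomized uniformly. For either criterion in Theorem 2.7, every estimated regime has worst-case expected regret at least a positive constant times*

*(A) $n^{-(1+\alpha)/2}$, over the laws satisfying A1–A5 in a fixed linear model with $k=2$;*

*(B) $n^{-\beta(1+\alpha)/(2\beta+d)}$, over the laws satisfying A1–A3 and A5 in the Hölder model with summary $X_1$, provided that $\alpha\beta\le1$ or $\alpha=1$;*

*(C) $n^{-(1+\alpha)/(2+\alpha)}$, if in (A) linearity of the contrasts is weakened to the existence of optimal rules of the form $\arg\max_a\theta^\top x_t(h,a)$.*

G-estimation is therefore minimax rate optimal in cases (A) and (B), without logarithmic factors. Direct search assumes less than we do, and part (C) shows the price of that. When $\alpha=1$, modeling the contrasts gives regret $n^{-1}$, whereas no method can guarantee better than $n^{-2/3}$ from the form of the rules alone.

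### 2.5 Confidence bands

Consider the linear model in a trial with known $p_t$, and use the whole sample. Let $w_{ti}=x_t(H_{ti},A_{ti})/p_t(A_{ti}\mid H_{ti})$, and suppose its coordinates are bounded in absolute value by a known $B$. A *candidate* $\vartheta=(\vartheta_1,\dots,\vartheta_T)$ is any sequence of curves that defines admissible contrasts. Compute $V_{ti}(\vartheta)$ and $U_{1i}(\vartheta)$ by (3), and let $\hat G_\vartheta$ be the empirical distribution function of the $U_{1i}(\vartheta)$.

For $0<\gamma<1$, put $z_0=\{\log(4/\gamma)/(2n)\}^{1/2}$ and $z_1=B\{2\log(4Tk/\gamma)/n\}^{1/2}$. Let $\mathcal C$ be the set of candidates with
$$\max_t\sup_v\Big\|\frac1n\sum_{i=1}^nw_{ti}\,1\{V_{ti}(\vartheta)\le v\}\Big\|_\infty\le z_1 .$$
Define $G^-=\inf_{\vartheta\in\mathcal C}\hat G_\vartheta-z_0$ and $G^+=\sup_{\vartheta\in\mathcal C}\hat G_\vartheta+z_0$.

**Theorem 2.9 (Finite-sample inference).**

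*(A) Under the linear model, for every $n$, the following hold jointly with probability at least $1-\gamma$. The true curves belong to $\mathcal C$, $G^-\le G\le G^+$ on $\mathbb R$, and*
$$\inf\{y:G^+(y)\ge\tau\}\le\sup_\pi q^\pi(\tau)\le\inf\{y:G^-(y)\ge\tau\}\quad\text{for all }\tau\in(0,1).$$

*(B) If A1–A4 also hold, there is a random variable $\xi$ with $\|\xi\|_q\le Cn^{-1/2}$ such that every $\vartheta\in\mathcal C$ satisfies*
$$\Big\{1\wedge\max_t\sup_{|v|\le D}\|\vartheta_t(v)-\theta_t(v)\|\Big\}+\sup_{|y|\le D}|\hat G_\vartheta(y)-G(y)|\le C(\xi+z_1).$$

Coverage requires no density, eigenvalue or margin condition. By (B), the band for $G$ has width $O_p(n^{-1/2})$ on bounded intervals. The same holds for the quantile band on compact subsets of $(0,1)$, because $G$ has density at least $f_0$. These conclusions include the nonregular laws at which treatments tie for a positive fraction of patients. An empty $\mathcal C$ rejects the model at level $\gamma/2$.

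## 3. Discussion

Probabilities and quantiles admit g-estimation in the same sense as the mean. A model for contrasts determines the optimal rules, the other components of the law are free, and estimation is convex and doubly robust at every stage. The additional distributional models in the regression-based approach are not needed to reach the optimal rates. In observational studies they remain useful as protection against a wrong propensity model.

Several questions remain. Our optimality results concern rates, and we have not derived the semiparametric efficiency bound. The constants can grow quickly with $T$. The rates require a continuous outcome, although Theorems 2.2(A), 2.2(C) and 2.9(A) do not. Finally, the estimator needs only linear programs, but the bands are defined by a search over curves, for which we do not give an efficient algorithm.

## 4. Supplementary Materials

This section contains the proofs. The constants $C<\infty$ and $\kappa>0$ may change from line to line.

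### 4.1 The representation

*Proof of Lemma 2.1.* Under $\mathrm{pr}^\pi$, the conditional laws of $X_t$ and $Y$ given the past are unchanged. Hence, suppressing arguments, $E^\pi F_T=F^\pi$, $E^\pi G_t=E^\pi F_{t-1}$ for $t\ge2$, and $E^\pi G_1=G$. The sum in (2) therefore telescopes.

Since $F^\pi\ge G$, we have $q^\pi(\tau)\le y_\tau$. If $y<y_\tau$, then $F^{\pi^y}(y)=G(y)<\tau$, so $q^{\pi^y}(\tau)\ge y$. Continuity and strict monotonicity are preserved by finite minima and by averages. Under the last hypothesis, $F^{\pi^{y_\tau}}$ is thus strictly increasing and equals $\tau$ at $y_\tau$. ∎

*Proof of Theorem 2.2.* (A) We show by backward induction that
$$\mathrm{pr}(U_{t+1}\le y\mid H_t=h,A_t=a)=F_t(y\mid h,a).\tag{6}$$
For $t=T$ this is the definition. Given (6), the distribution function of $V_t$ given $(h,a)$ is $v\mapsto F_t\{b_t(h,a,v)\mid h,a\}$. Condition (4) at stage $t$ says exactly that this is free of $a$. In that case
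$$F_t(y\mid h,a)=\mu_t\{h,b_t^{-1}(h,a,y)\}.\tag{7}$$
Because $\mu_t(h,\cdot)$ is nondecreasing, rule (5) minimizes $F_t(y\mid h,\cdot)$, and
$$G_t(y\mid h)=\mu_t\{h,\min_ab_t^{-1}(h,a,y)\}=\mathrm{pr}\{\max_ab_t(h,a,V_t)\le y\mid H_t=h\}=\mathrm{pr}(U_t\le y\mid H_t=h).$$
Averaging given $(H_{t-1},A_{t-1})$ proves (6) at stage $t-1$. At $t=1$, averaging shows that $U_1$ has distribution function $G$. Lemma 2.1 gives the remaining claims.

(B) Every $F_t(\cdot\mid h,a)$ is continuous and strictly increasing. Let $Q_a$ be its inverse, and put $\bar Q=K^{-1}\sum_aQ_a$. The maps $b_t(h,a,\cdot)=Q_a\circ\bar Q^{-1}$ are increasing bijections whose average is the identity, so they are admissible. Also $F_t\{b_t(h,a,v)\mid h,a\}=\bar Q^{-1}(v)$ is free of $a$. The induction in (A) now yields (4) and (6), one stage at a time.

Conversely, (4) implies (7), so $b_t(h,a,\cdot)=Q_a\circ\mu_t(h,\cdot)$. Averaging over $a$ gives $\mu_t(h,\cdot)=\bar Q^{-1}$, which proves uniqueness.

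(C) By (3), $U_1$ is obtained from $V_t$ by an increasing bijection that depends only on $H_t$. Hence (4) is equivalent to
$$U_1\ \text{is independent of}\ A_t\ \text{given}\ H_t,\qquad t=1,\dots,T.\tag{8}$$
For fixed $Z$, the map from $Y$ to $U_1$ is also a bijection. Factor the law of $(U_1,X_1,A_1,\dots,X_T,A_T)$ in that order. Condition (8) says that the factors for the $A_t$ do not involve $U_1$, and it restricts nothing else. ∎

*Proof of Lemma 2.5.* The criterion is finite because $\rho_\mu$ is Lipschitz, and it is convex. By (6), it has a subgradient with coordinates
$$\frac{p_t(a\mid h)}{\tilde p(a)}\{F_t(v+u_a\mid h,a)-\mu\}.$$
At $u_a=c_t(h,a,v)$, the term in braces is $\mu_t(h,v)-\mu$ by (7). Under either hypothesis the coordinates are all equal, so the subgradient is orthogonal to every zero-sum vector. ∎

### 4.2 Stability of the transformed outcome

We first record two consequences of A2 and A3.

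Each of $F_t$, $G_t$, $G$ and $F^\pi$ has a density between $f_0$ and $L$. Indeed, upper and lower bounds on increments are preserved by minima and by averages.

Call an increasing bijection *tame* if its difference quotients lie in $[1/C,C]$ and its value at $0$ lies in $[-C,C]$. The maps $b_t(h,a,\cdot)$ are increasing and sum to $Kv$, so their difference quotients lie in $[1/L,K]$ and they are tame. Maxima, inverses and compositions of boundedly many tame maps are tame. Thus $U_t=\Gamma_t(Y)$ for a tame map $\Gamma_t$ depending on $Z$, and $U_t$ has conditional density at most $C$ given $Z$. By (7), $\mu_t(h,\cdot)$ is $LK$-Lipschitz.

**Lemma 4.1.** *Let $\check b_s(h,a,\cdot)$ be any fixed increasing bijections, and let $\check U_t$ be computed from them by (3). Put*
$$e_s(h;D)=1\wedge\max_a\sup_{|v|\le D}|\check b_s-b_s|(h,a,v).$$
*For every $D$ there are constants $D'$ and $C\ge2$ such that the following hold for $|y|\le D$, with $e=\sum_{s\ge t}e_s(H_s;D')$.*

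*(i) If $e_t(h;D')\le1/C$, then $|\check b_t^{-1}-b_t^{-1}|(h,a,y)\le Ce_t(h;D')$.*

*(ii) If $e\le1/C$, then $1\{U_t\le y-Ce\}\le1\{\check U_t\le y\}\le1\{U_t\le y+Ce\}$.*

*(iii) In all cases, $|\mathrm{pr}(\check U_t\le y\mid Z)-\mathrm{pr}(U_t\le y\mid Z)|\le Ce$.*

*Proof.* Fix $Z$. Say that an increasing bijection $\check\phi$ is *close* to a tame map $\phi$ if, for every $D$, there are constants $D'$ and $C$ such that $e\le1/C$ implies $|\check\phi-\phi|\le Ce$ on $[-D,D]$. Each $\check b_s(H_s,a,\cdot)$ with $s\ge t$ is close to $b_s(H_s,a,\cdot)$.

Closeness is preserved by maxima. It is preserved by composition, because
$$|\check\phi\circ\check\psi-\phi\circ\psi|\le|\check\phi-\phi|\circ\check\psi+C|\check\psi-\psi|$$
and $\check\psi$ is bounded by a constant on $[-D,D]$.

It is also preserved by inversion. Suppose $\phi$ has difference quotients at least $1/C_0$, and $|\check\phi-\phi|\le\delta\le1/C_0$ within distance $1$ of $v=\phi^{-1}(y)$. Then $\check\phi(v-C_0\delta)\le y\le\check\phi(v+C_0\delta)$, so $|\check\phi^{-1}(y)-v|\le C_0\delta$. Applied to $b_t$ alone, this argument proves (i).

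Write $\check U_t=\check\Gamma_t(Y)$. Then $\check U_t\le y$ if and only if $U_t\le\Gamma_t\circ\check\Gamma_t^{-1}(y)$. The map $\Gamma_t\circ\check\Gamma_t^{-1}$ is close to the identity, which proves (ii). When $e\le1/C$, (iii) follows from (ii) and the density bound for $U_t$. Otherwise it is trivial. ∎

### 4.3 Proof of Theorem 2.6

All three quantities are at most $1$, so we may assume that $r_n\le1$ and $n\ge(D+1)^2+T+1$. Write $e_{tS}(D)$ for the second quantity. We prove the first two bounds, for all $D$, by backward induction on $t$.

Fix $t$ and $S$, and condition on $\mathcal D_{t+1},\dots,\mathcal D_T$. Then $\hat U_{t+1}$ is a fixed function of $(Z,Y)$. Let $\mathbb P_N$ be the empirical measure of $\mathcal D_t$, whose size $N$ is of order $n$, and write $x=x_t(H_t,A_t)$. Up to a positive factor, the criterion in G.1 has the subgradient
$$\Psi_N(\theta,v)=\mathbb P_N\left[\frac{1\{H_t\in S\}\,x}{\mathrm{pr}(H_t\in S)\,\tilde p_t(A_t\mid H_t)}\Big(1\{\hat U_{t+1}\le v+\theta^\top x\}-\tilde\mu_t(H_t,v)\Big)\right].$$
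Let $\Psi$ be its conditional expectation, and put $\xi_S=\sup_{\theta,v}\|\Psi_N-\Psi\|$.

*Stochastic error.* The sets $\{\hat U_{t+1}\le v+\theta^\top x\}$ are half-spaces in $(\hat U_{t+1},x)$, and the functions $\tilde\mu_t(\cdot,v)$ have nested subgraphs. Both families are VC classes of bounded index. For a class with envelope $\mathsf F$ and bounded uniform entropy integral, van der Vaart and Wellner (1996, Theorem 2.14.1) give
$$\big\|\sup_f|(\mathbb P_N-P)f|\big\|_q\le CN^{-1/2}\big\|(\mathbb P_N\mathsf F^2)^{1/2}\big\|_q.\tag{9}$$
Here $\mathsf F=C\,1\{H_t\in S\}/\mathrm{pr}(H_t\in S)$. The number of observations in $S$ is binomial. Its mean is bounded away from zero because $J\le n$, so its $L_{q/2}$ norm is at most $C$ times its mean. Therefore $\|\xi_S\|_q\le C(J/n)^{1/2}$.

*Drift.* Let $|v|\le D+1$ and $\theta=\theta_{tS}(v)+su$, where $\|u\|=1$ and $0<s\le1$. By A3 and A4, the values $v+\theta^\top x$ lie in a fixed bounded interval. We make three replacements in $\Psi(\theta,v)$.

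1. Replace $\hat U_{t+1}$ by $U_{t+1}$. By Lemma 4.1(iii), the change is at most $C\bar e$, where
$$\bar e=\sum_{t'>t}\sum_{S'}\mathrm{pr}(H_{t'}\in S'\mid H_t\in S)\,e_{t'S'}(D').$$
The induction hypothesis and Minkowski's inequality give $\|\bar e\|_q\le Cr_n$. For $t=T$, $\bar e=0$.

2. Replace $v+\theta_{tS}(v)^\top x$ by $b_t(H_t,A_t,v)$. By (6), A4 and the density bound, the change is at most $C\omega$.

3. Replace $\tilde\mu_t$ by $\mu_t$. Since $\sum_ax_t(h,a)=0$,
$$\sum_a\frac{p_t}{\tilde p_t}\,x_t\,(\mu_t-\tilde\mu_t)=\sum_a\frac{p_t-\tilde p_t}{\tilde p_t}\,x_t\,(\mu_t-\tilde\mu_t),$$
so the change is at most $C\zeta$.

Write $x_a=x_t(H_t,a)$ and $b_a=b_t(H_t,a,v)$. By (6) and (7), the inner product of $u$ with what remains is
$$E\Big[\sum_a\frac{p_t(a\mid H_t)}{\tilde p_t(a\mid H_t)}\,u^\top x_a\{F_t(b_a+su^\top x_a\mid H_t,a)-F_t(b_a\mid H_t,a)\}\ \Big|\ H_t\in S\Big]\ge\kappa s.\tag{10}$$
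The inequality uses $p_t/\tilde p_t\ge1/L$, the lower density bound on a bounded interval, and the eigenvalue bound in A4. Altogether,
$$u^\top\Psi_N\{\theta_{tS}(v)+su,v\}\ge\kappa s-\xi_S-C(\bar e+\omega+\zeta).$$

*Localization.* Suppose the right side is positive. By convexity, the criterion at $\theta_{tS}(v)+s'u$ exceeds its value at $\theta_{tS}(v)+su$ for every $s'>s$ and every unit vector $u$. All minimizers therefore lie within distance $s$ of $\theta_{tS}(v)$. Hence
$$1\wedge\max_{v\in\mathcal V,\,|v|\le D+1}\|\hat\theta_{tS}(v)-\theta_{tS}(v)\|\le C(\xi_S+\bar e+\omega+\zeta),$$
which gives the first bound.

At these grid points, the function entering G.2 differs from $b_t$ by at most $L\|\hat\theta_{tS}(v)-\theta_{tS}(v)\|+C\omega$. Running maxima and minima do not increase the largest such error, because $b_t$ is increasing. Interpolation and the added term contribute at most $(K+D)n^{-1/2}$ on $[-D,D]$. This gives the second bound and completes the induction.

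Finally, condition on $\mathcal D_1,\dots,\mathcal D_T$. By (9), $\hat G$ is uniformly within $Cn^{-1/2}$, in $L_q$, of the distribution function of $\hat U_1$. By Lemma 4.1(iii), Theorem 2.2(A) and Minkowski's inequality, that distribution function is within $Cr_n$ of $G$ in $L_q$, uniformly on $[-D,D]$. ∎

### 4.4 Proof of Theorem 2.7

Let $(y,\hat y)$ be $(\lambda,\lambda)$ or $(y_\tau,\hat y_\tau)$. Put $\hat\pi=\hat\pi^{\hat y}$ and $R=F^{\hat\pi}(y)-G(y)$. Let $\eta=\sup_{|u|\le D+1}|\hat G(u)-G(u)|$. The density of $G$ is bounded below on $[-D-1,D+1]$, so $1\wedge|\hat y-y|\le C\eta$.

We claim that for $h\in S$,
$$\Delta_t\{y\mid h,\hat\pi_t(h)\}\le W_{tS}:=C\{e_{tS}(D')+\eta\}.\tag{11}$$
Since $\Delta_t\le1$, it suffices to treat the case in which $e_{tS}(D')$ and $\eta$ are smaller than a suitable constant. Then Lemma 4.1(i) and the Lipschitz property of $b_t^{-1}$ give
$$\max_a|\hat b_t^{-1}(h,a,\hat y)-b_t^{-1}(h,a,y)|\le C\{e_{tS}(D')+\eta\}.$$
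So $\hat\pi_t(h)$ minimizes $b_t^{-1}(h,\cdot,y)$ to within twice this amount. Now (11) follows from (7) and the Lipschitz property of $\mu_t$. By Theorem 2.6, $\|W_{tS}\|_q\le Cr_n$.

Let $H_t$ be the history of a new patient from the observed law. Let $S(H_t)$ be its cell, and write $\Delta_{ta}=\Delta_t(y\mid H_t,a)$. The density (1) is at most $L^T$. By (2), (11) and Markov's inequality,
$$ER\le L^T\sum_{t,a}E\big[\Delta_{ta}1\{\Delta_{ta}\le W_{tS(H_t)}\}\big]\le C\sum_{t,a}E\big[\Delta_{ta}\min\{1,(r_n/\Delta_{ta})^q\}\big].$$
Take $q=\alpha+2$. Split the expectation over the events $\{0<\Delta_{ta}\le r_n\}$ and $\{2^jr_n<\Delta_{ta}\le2^{j+1}r_n\}$, $j\ge0$. Assumption A5 gives
$$ER\le Cr_n^{1+\alpha}\Big(1+\sum_{j\ge0}2^{-j}\Big).$$
This proves the bound for probabilities. If $J=1$, then (2), (11) and A5 give $R\le C\sum_tW_{tS}^{1+\alpha}$ for every sample. The right side does not depend on $y$, which gives the uniform version.

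For quantiles, we first show that $q^\pi(\tau)\ge-C$ for every regime $\pi$. By (8), the density (1) has conditional mean one given $U_1$; to see this, condition successively on $(U_1,H_T),\dots,(U_1,H_1)$. So $U_1$ has distribution function $G$ under $\mathrm{pr}^\pi$ as well. Since $\Gamma_1$ is tame and $|y_\tau|\le D$, the event $U_1>y_\tau$ implies $Y>-C$. Thus $F^\pi(-C)\le\tau$, and $q^\pi(\tau)\ge-C$ because $F^\pi$ is strictly increasing.

It follows that
$$R=F^{\hat\pi}(y_\tau)-\tau\ge\int_{q^{\hat\pi}(\tau)}^{y_\tau}f_0(u)\,du\ge\kappa\{y_\tau-q^{\hat\pi}(\tau)\}.$$
The bounds on $R$ now apply to the quantile regret. ∎

### 4.5 Proof of Theorem 2.8

Let $X_1=X$, and let all later covariates be constant. Put $\iota(a)=1$ for one treatment and $\iota(a)=-1$ for the others, and let $\bar\iota$ be the average of $\iota$. For a function $g$ with $|g|\le2$, let
$$Y=\iota(A_T)g(X)+\epsilon,$$
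with $\epsilon$ an independent standard normal variable. Then $c_T=\{\iota(a)-\bar\iota\}g(X)$, and $c_t=\Delta_t=0$ for $t<T$. Assumptions A1–A3 hold, and $y_\tau$ is within $2$ of the standard normal $\tau$th quantile.

For bounded $y$, $\Delta_T(y\mid H_T,a)$ lies between two positive constant multiples of $|g(X)|1\{\iota(a)g(X)<0\}$. So A5 holds whenever $\mathrm{pr}\{0<|g(X)|\le s\}\le Cs^\alpha$. Under any regime the last treatment is a function $a(X)$, and by (2) the threshold regret is at least
$$\kappa E\big[|g(X)|\,1\{\iota(a(X))g(X)<0\}\big].\tag{12}$$
The quantile regret obeys the same bound, because $F^\pi(y_\tau)-G(y_\tau)\le L\{y_\tau-q^\pi(\tau)\}$.

In each case we construct functions $g_\sigma$, for $\sigma\in\{-1,1\}^M$, and disjoint sets $E_1,\dots,E_M$ with three properties:

- $\sigma_jg_\sigma\ge\kappa\delta$ on $E_j$;
- $\mathrm{pr}(X\in\bigcup_jE_j)\ge\kappa\delta^\alpha$;
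- $nE\{g_\sigma(X)-g_{\sigma'}(X)\}^2/2\le C$ when $\sigma$ and $\sigma'$ differ in one coordinate.

The last expression is the Kullback–Leibler divergence between the two samples. Any test between them therefore has error probabilities summing to at least $e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). For each $x\in E_j$, the estimated value of $\iota(a(x))$ is a test of $\sigma_j$. Averaging (12) over $\sigma$ shows that the worst-case expected regret is at least $\kappa\delta^{1+\alpha}$.

(A) Take $\delta=n^{-1/2}/2$. Let $X=0$ with probability $\delta^\alpha/2$, and otherwise let $X$ be a fair sign. Take $M=1$, $E_1=\{0\}$ and $g_\sigma(x)=x+\sigma\delta$. The linear model and A4 hold with features $\{\iota(a)-\bar\iota\}(1,X)^\top$. The margin condition holds because $|g_\sigma(0)|=\delta$ and $|g_\sigma(\pm1)|\ge1/2$. The divergence is $1/2$.

(C) Use the same construction with $\delta=n^{-1/(2+\alpha)}/2$ and $g_\sigma(x)=x+\sigma\delta\,1\{x=0\}$. The optimal rule is still determined by the sign of $x+\sigma\delta$. The divergence is $n\delta^{2+\alpha}\le1$.

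(B) Let $X$ be uniform on $[0,1]^d$. Put $\ell=n^{-1/(2\beta+d)}/4$ and $\delta=\kappa_0\ell^\beta$ for a small constant $\kappa_0$. Let $\psi(x)=(1-\|x\|^2)_+^\beta$. Choose disjoint balls of radius $\ell$ in the cube, with centers $x^{(1)},\dots,x^{(M)}$, and set
$$g_\sigma(x)=g_0(x)+\delta\sum_j\sigma_j\psi\{(x-x^{(j)})/\ell\},$$
$$E_j=\{x:\|x-x^{(j)}\|\le\ell/2,\ |g_0(x)|\le(3/4)^\beta\delta/2\}.$$
For the affine functions $g_0$ used below, the $\beta$-Hölder norm of $g_\sigma$ is bounded. On $E_j$ we have $\sigma_jg_\sigma\ge(3/4)^\beta\delta/2$. The divergence is at most $Cn\delta^2\ell^d\le C$.

If $\alpha\beta\le1$, take $g_0=0$ and $M$ of order $\ell^{\alpha\beta-d}$. The sets $E_j$ have total measure of order $\delta^\alpha$, and
$$\mathrm{pr}\{0<|g_\sigma(X)|\le s\}\le C\delta^\alpha\min\{1,(s/\delta)^{1/\beta}\}\le Cs^\alpha.$$

If $\alpha=1$ and $\beta>1$, take $g_0(x)=x_1-1/2$, with $M$ of order $\ell^{1-d}$ and all centers on $\{x_1=1/2\}$. Each $E_j$ has measure of order $\delta\ell^{d-1}$, so the total is of order $\delta$. For small $\kappa_0$ we have $\partial g_\sigma/\partial x_1\ge1/2$, and therefore $\mathrm{pr}\{|g_\sigma(X)|\le s\}\le4s$. ∎

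### 4.6 Proof of Theorem 2.9

(A) Take the true curves. Fix $t$, and condition on $(H_{ti},V_{ti})$ for $i=1,\dots,n$. By (4), the $w_{ti}$ are then independent, with means $\sum_ax_t(H_{ti},a)=0$. After sorting the observations by $V_{ti}$, the sums $\sum_iw_{ti}1\{V_{ti}\le v\}$ are partial sums.

The maximal form of Hoeffding's (1963) inequality bounds the probability that a given coordinate ever exceeds $nz_1$ in absolute value by
$$2\exp\{-nz_1^2/(2B^2)\}=\gamma/(2Tk).$$
So the true curves belong to $\mathcal C$ with probability at least $1-\gamma/2$.

By Theorem 2.2(A), the true $U_{1i}$ are independent with distribution function $G$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\mathrm{pr}\{\sup_y|\hat G_\theta(y)-G(y)|>z_0\}\le2\exp(-2nz_0^2)=\gamma/2.$$
On the intersection of the two events, $G^-\le G\le G^+$. Inverting these inequalities and using Lemma 2.1 gives the quantile band.

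(B) Write $x=x_t(H_t,A_t)$ and $w=x/p_t(A_t\mid H_t)$. Let $\xi$ be the supremum of $|(\mathbb P_n-P)f|$ over the functions $1\{U_1\le y\}$, $1\{U_{t+1}\le v+\theta^\top x\}$ and the coordinates of $w\,1\{U_{t+1}\le v+\theta^\top x\}$, for all $t,y,v$ and $\theta\in\mathbb R^k$. These functions involve only the true transformed outcomes. By (9), $\|\xi\|_q\le Cn^{-1/2}$.

Fix $\vartheta\in\mathcal C$, and put $d_t(D)=1\wedge\sup_{|v|\le D}\|\vartheta_t(v)-\theta_t(v)\|$. Define
$$\Psi_n(\theta,v)=\mathbb P_n\big[w\,1\{U_{t+1}(\vartheta)\le v+\theta^\top x\}\big].$$
We have $V_t(\vartheta)\le v$ if and only if $U_{t+1}(\vartheta)\le v+\vartheta_t(v)^\top x$. Membership of $\mathcal C$ therefore implies $\|\Psi_n\{\vartheta_t(v),v\}\|\le k^{1/2}z_1$.

Let $|v|\le D$ and $\theta=\theta_t(v)+su$, with $\|u\|=1$ and $0<s\le1$. Put $e=\sum_{t'>t}d_{t'}(D')$. When $e$ is small, Lemma 4.1(ii) shows that replacing $U_{t+1}(\vartheta)$ by $U_{t+1}$ changes an indicator only if
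$$-Ce<U_{t+1}-v-\theta^\top x\le Ce.$$
The fraction of indicators changed is thus at most $Ce+2\xi$. When $e$ is not small, this bound is trivial. Also $E\{w\,\mu_t(H_t,v)\}=0$, so (10) yields
$$u^\top\Psi_n\{\theta_t(v)+su,v\}\ge\kappa s-C(e+\xi).$$

The left side is nondecreasing in $s$ on all of $(0,\infty)$, because $w$ is a positive multiple of $x$. If $\vartheta_t(v)\ne\theta_t(v)$, take $u$ in the direction of $\vartheta_t(v)-\theta_t(v)$, and take $s=1\wedge\|\vartheta_t(v)-\theta_t(v)\|$. This gives
$$d_t(D)\le C\Big\{\xi+z_1+\sum_{t'>t}d_{t'}(D')\Big\}.$$
By backward induction, $d_t(D)\le C(\xi+z_1)$ for all $t$ and $D$. A last application of Lemma 4.1(ii), with the Lipschitz property of $G$, gives
$$\sup_{|y|\le D}|\hat G_\vartheta(y)-G(y)|\le\xi+C\sum_td_t(D')\le C(\xi+z_1).\qquad∎$$
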